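# Waiting at Saddle Points: The Arrhenius Law for Annealed Thermostats, RMSprop and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing a stochastic gradient thermostat has been proposed as a route from sampling to global optimization. We determine where such an algorithm ends up when it uses minibatch gradients and a fixed step size. At low temperature, the element-wise thermostat reduces to RMSprop with learning rate $\varepsilon$ and $1-\beta_2=\varepsilon^2$. For the thermostat, and for RMSprop and Adam with $1-\beta_2\propto\varepsilon^\gamma$, $\gamma>1$, we find the exact exponents of i) the transition probabilities between local minima, ii) the long-run distribution, and iii) the critical cooling rate. The results hold for the discrete algorithms in any dimension. The exponents contain a term with no counterpart for SGD: the likeliest route out of a minimum may first climb to an unrelated saddle point and wait there until the learning rates have adapted. Waiting is free for $\gamma<2$ and prohibitive for $\gamma>2$. At $\gamma=2$, the value the thermostat selects, its price is the sum of the unstable eigenvalues of the saddle. Consequently, slow annealing can select a non-global minimum where SGD selects the global one, and the curvature of a single saddle can decide the limit.

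## 1 Introduction

Simulated annealing turns a sampler into an optimizer: if the temperature falls slowly enough, the sampler settles in a global minimum (Hajek, 1988). Chen et al. (2016) carried this idea over to stochastic gradient MCMC. Their algorithm, Santa, anneals a thermostat that learns one momentum weight per parameter, and it resembles RMSprop (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015). Their analysis assumes well-behaved solutions of a Poisson equation, and suggests that Santa ends near a global minimum. Minibatch noise, however, depends on the position and does not vanish with the temperature, so there is no Gibbs measure to rely on. Which minimum does an adaptive algorithm select, and how slowly must it be cooled?

For stochastic gradient descent (SGD) with a small step $\varepsilon$, selection is understood. Transitions have probability about $e^{-V/\varepsilon}$, where $V$ is a quasi-potential in the sense of Freidlin and Wentzell (2012). These exponents determine the long-run distribution and the time to reach a global minimum (Azizian et al., 2024, 2025). We know of no corresponding exact result for adaptive methods.

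We give one for methods with long memory, and it has a different form. Suppose the learning rates are computed from about $1/\kappa$ past gradients, with $\kappa\ll\varepsilon$. A barrier crossing takes $O(1/\varepsilon)$ steps, so they are frozen while it lasts. To change them, the iterate must stay somewhere for order $1/\kappa$ steps. At a non-critical point this has probability $e^{-c/\kappa}$, which is negligible. Near a saddle whose unstable eigenvalues sum to $\Lambda$, it has probability about $e^{-\varepsilon\Lambda/\kappa}$. When $\kappa$ is of order $\varepsilon^2$, this is comparable to the probability of crossing a barrier. The algorithm can then buy larger learning rates at a saddle with little gradient noise, and spend them on a barrier elsewhere.

Section 3 shows that the thermostat tunes itself to exactly $\kappa=\varepsilon^2$. Section 4 shows that traveling and waiting account for all transitions at exponential order, and derives the long-run distribution and the sharp cooling threshold. Section 5 solves two examples. In the first, Santa, RMSprop and Adam reject the global minimum because its gradient noise is too small. In the second, a barrier of height $H$ costs only of order $\sqrt H$.

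## 2 Preliminaries

We write $\odot$ for the element-wise product, and scalar functions act on vectors element-wise. $B(a,r)$ is a closed ball, and $C,c$ are positive constants that may change from line to line.

The objective is $U=\frac1n\sum_{i=1}^nU_i$, where $U_i\in C^3(\mathbb R^d)$ is the loss of the $i$-th minibatch. The indices $i_0,i_1,\dots$ are independent and uniform. Put $f_i=\nabla U_i$, let $\Sigma(x)$ be the covariance of $f_i(x)$, and let
$$S(x)=\frac1n\sum_i f_i(x)\odot f_i(x).$$

**Assumption 1.** There is $R>0$ such that, on $\mathcal Q=[-R-1,R+1]^d$:

1. $x^jf_i^j(x)>0$ for all $i$ whenever the coordinate $x^j$ satisfies $|x^j|\ge R$;
2. all entries of $S$ are positive;
3. $\nabla^2U(a)$ and $\Sigma(a)$ are invertible at every critical point $a$ of $U$.

The first condition holds for bounded loss gradients with a Gaussian prior. Let $\mathcal C$ be the finite set of critical points in $\mathcal Q$, and $\mathcal M$ the set of local minima among them, with $|\mathcal M|\ge2$. All other critical points are called saddles.

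Stochastic gradient thermostats (Ding et al., 2014) absorb unknown constant noise and converge exponentially (Leimkuhler et al., 2020). Position-dependent noise biases them (Shang et al., 2015; Sekkat and Stoltz, 2021). Karoni et al. (2026) use element-wise adaptive friction as an alternative to Adam. Bras and Pagès (2021) prove that preconditioned annealing succeeds when drift and noise are matched so as to preserve the Gibbs measure.

The scaling $1-\beta_2\propto\varepsilon^2$ appears in diffusion limits of Adam (Malladi et al., 2022; Li et al., 2025), which cover polynomial time horizons. Escape from minima has been studied in a Lévy model (Zhou et al., 2020) and in a diffusion model with an instantaneous preconditioner (Xie et al., 2022). In the latter, Hessians enter the exponent because the noise covariance is taken proportional to the Hessian, which is a different effect from ours. Guarantees on residence times appear in *Residence and Escape in Stochastic AdamW* (2026).

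Several of our tools are classical. The sum of unstable eigenvalues is the known decay rate for a small-noise diffusion to remain near a saddle (Kifer, 1980; Di Gesù and Mariani, 2017). We bound probabilities by relative entropy, following Dupuis and Ellis (1997). The passage from transitions to annealing follows Freidlin and Wentzell (2012) and Catoni (1999).

## 3 The Thermostat as an Adaptive Optimizer

We consider the exploration stage of Santa with symmetric splitting (Chen et al., 2016, Algorithm 2), with its RMSprop preconditioner set to one. Recording the thermostat $\alpha_k$ at half steps, it reads
$$
\begin{aligned}
u_{k+1}&=e^{-\alpha_k}\odot u_k+e^{-\alpha_k/2}\odot\big(-\eta f_{i_k}(\theta_k)+\sqrt{2\eta/\beta}\,\zeta_k\big),\\
\alpha_{k+1}&=\alpha_k+u_{k+1}\odot u_{k+1}-\eta/\beta,\\
\theta_{k+1}&=\theta_k+(u_k+u_{k+1})/2 .
\end{aligned}\tag{1}
$$
The step size $\eta$ is fixed, $\beta$ is the inverse temperature, and the $\zeta_k$ are independent standard Gaussian vectors.

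Adam, without its initial bias correction, is
$$
\begin{aligned}
u_{k+1}&=\beta_1u_k+(1-\beta_1)f_{i_k}(\theta_k),\\
y_{k+1}&=(1-\kappa)y_k+\kappa\,f_{i_k}(\theta_k)\odot f_{i_k}(\theta_k),\\
\theta_{k+1}&=\theta_k-\varepsilon A(y_{k+1})u_{k+1},\qquad A(y)=\operatorname{diag}\big(1/(\lambda+\sqrt y)\big).
\end{aligned}\tag{2}
$$
Here $\beta_1\in[0,1)$ and $\lambda\ge0$ are fixed, and $\kappa=1-\beta_2=\kappa_0\varepsilon^\gamma$ with $\gamma>1$. RMSprop is the case $\beta_1=0$. Everything below also applies with $A\equiv I$, which gives SGD.

For Santa, we define
$$\varepsilon=\sqrt{\eta/\beta},\qquad \kappa=\varepsilon^2,\qquad\lambda=0,\qquad y_k=\varepsilon^2e^{\alpha_k}/\eta^2 .$$

Fix a cube $Y=[y_-,y_+]^d$, $y_->0$, with $S(\mathcal Q)$ in its interior, and put $Y'=[y_-/2,2y_+]^d$. Fix also a large constant $C_0$. A state is *admissible* if $\theta\in[-R,R]^d$, $y\in Y$, and $|u|\le C_0$ for Adam or $|u|\le C_0\varepsilon$ for Santa.

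**Lemma 1.** *Start either algorithm from an admissible state, with $\varepsilon$ small. Put $b_k=\varepsilon(1+|\zeta_k|)$, with $\zeta_k=0$ for Adam. There is a function $x_k=\theta_k+O(\varepsilon)$ of the current state such that*
$$
\begin{aligned}
x_{k+1}&=x_k-\varepsilon\big[A(y_k)f_{i_k}(x_k)+O(b_k)\big],\\
y_{k+1}&=y_k+\kappa\big[f_{i_k}(x_k)\odot f_{i_k}(x_k)-y_k+O(b_k)\big].
\end{aligned}\tag{3}
$$
*This holds, and the bound on $u$ persists, as long as $(x_k,y_k)\in\mathcal Q\times Y'$ and $|\zeta_k|\le2/\varepsilon$.*

The thermostat alone therefore produces RMSprop. The injected Gaussian noise survives only in the error terms.

**Scope.** We do not treat short memory ($\gamma\le1$), which includes Santa's additional preconditioner with a fixed decay rate. We obtain exponents, not prefactors. The annealing theorem concerns logarithmic schedules started at a low temperature.

## 4 Theoretical Foundation

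We define the transition cost in Section 4.1, show that it governs transitions in Section 4.2, and give convergence properties in Section 4.3. All proofs are in the Supplementary Material.

### 4.1 Traveling and waiting

For a probability vector $q$ on the minibatches, let $h(q)=\sum_iq(i)\log(nq(i))$. With the memory frozen at $y$, drawing minibatches with frequencies $q_t$ produces the motion
$$\dot x_t=-A(y)\sum_iq_t(i)f_i(x_t).\tag{4}$$
The *travel cost* $V_y(a,a')$ is the infimum of $\int h(q_t)\,dt$ over solutions of (4) that go from $a$ to $a'$ in finite time. It is the quasi-potential of SGD with the fixed preconditioner $A(y)$.

Waiting at $a\in\mathcal C$ for $w/\kappa$ steps moves the memory from $y$ to
$$\phi_a^w(y)=S(a)+e^{-w}\big(y-S(a)\big).$$
Let $\Lambda_a(y)$ be the sum of the positive eigenvalues of $-A(y)\nabla^2U(a)$. It vanishes at minima. Put
$$\omega=\lim_{\varepsilon\to0}\frac{\varepsilon^2}{\kappa}=\begin{cases}0,&\gamma<2,\\ 1/\kappa_0,&\gamma=2,\\ \infty,&\gamma>2.\end{cases}$$
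For Santa, $\omega=1$.

An *itinerary* from $m\in\mathcal M$ to $m'\in\mathcal M$ consists of critical points $m=a_0,a_1,\dots,a_{p+1}=m'$ and waits $w_1,\dots,w_p\in[0,\infty]$. Its memories are $y^0=S(m)$ and $y^j=\phi_{a_j}^{w_j}(y^{j-1})$. With the convention $0\cdot\infty=0$, define
$$
\Gamma(m,m')=\inf_{\text{itineraries}}\Big\{\sum_{j=0}^{p}V_{y^j}(a_j,a_{j+1})+\omega\sum_{j=1}^p\int_0^{w_j}\Lambda_{a_j}\big(\phi^w_{a_j}(y^{j-1})\big)\,dw\Big\}.\tag{5}
$$

A *forest rooted in* $\mathcal R\subset\mathcal M$ assigns to each $m\notin\mathcal R$ one arrow $m\to m'$, without forming cycles. Let $F(\mathcal R)$ be the least total $\Gamma$-cost of such a forest.

**Assumption 2.** All $\Gamma(m,m')$ are finite, and $m\mapsto F(\{m\})$ has a unique minimizer $m^*$.

Finiteness holds, for instance, if the minima lie in a connected open set on which $0$ is interior to the convex hull of the $f_i(x)$. Both assumptions are in force from now on. Define
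$$W(m)=F(\{m\})-F(\{m^*\}),\qquad K^*=F(\{m^*\})-\min_{m\ne m^*}F(\{m,m^*\}).$$

### 4.2 Transitions

Let $N=\lceil1/(\kappa\varepsilon^2)\rceil$, and let $r_0>0$ be a sufficiently small constant. Let $\mathcal B_m(\rho)$ be the set of admissible states with $|\theta-m|\le\rho$ and $|y-S(m)|\le\rho$.

**Theorem 2.** *For every $\delta>0$ and $r\in(0,r_0]$ there are $\rho\in(0,r)$ and $c>0$ such that the following hold for every $M$ and all small $\varepsilon$.*

*(a) From any state in $\mathcal B_m(\rho)$, and for any minimum $m'\neq m$,*
$$
\begin{aligned}
e^{-(\Gamma(m,m')+\delta)/\varepsilon}&\le \mathbb P\big(\text{the state at time }N\text{ is in }\mathcal B_{m'}(\rho)\big)\\
&\le\mathbb P\big(\theta_k\in B(m',r_0)\text{ for some }k\le2N\big)\le e^{-(\Gamma(m,m')-\delta)/\varepsilon}.
\end{aligned}
$$

*(b) From any state in $\mathcal B_m(\rho)$, the iterate leaves $B(m,r)$ within $2N$ steps with probability at most $e^{-c/\varepsilon}$.*

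*(c) From any admissible state, with probability at least $1-e^{-M/\varepsilon}$, the iterate stays in $\mathcal Q$ for $2N$ steps and the state visits some $\mathcal B_m(\rho)$ during $[N,2N]$.*

### 4.3 Convergence properties

We say that the algorithm starts *at rest at $m$* if $(\theta,y,u)=(m,S(m),0)$. We first keep $\varepsilon$ constant during the run.

**Theorem 3.** *Let $L=\lceil e^{K/\varepsilon}\rceil$ with $K>0$, let $r\in(0,r_0]$, and start from any admissible state. As $\varepsilon\to0$:*

*(a) If $K>K^*$, then $\mathbb P(|\theta_L-m^*|>r)\le e^{-c/\varepsilon}$.*

*(b) If $m\in\mathcal M$ and $K>K^*+W(m)$, then*
$$\frac1L\sum_{k=1}^L\mathbb P(|\theta_k-m|\le r)=e^{-(W(m)+o(1))/\varepsilon}.$$

*(c) If $K<K^*$, there is a minimum such that, starting at rest there, $\mathbb P(|\theta_L-m^*|\le r_0)\le e^{-c/\varepsilon}$.*

For annealing, start at time $k_0$ and use $\varepsilon_k=K/\log k$ and $\kappa_k=\kappa_0\varepsilon_k^\gamma$. For Santa this means the inverse temperature $\eta(\log k)^2/K^2$. Let $\hat U_L$ be the average of $U$ over the first $L$ iterates.

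**Theorem 4.** *The following hold as $k_0\to\infty$.*

*(a) If $K>K^*$, then from any admissible state and for every $r>0$,*
$$\limsup_{k\to\infty}\mathbb P(|\theta_k-m^*|>r)\longrightarrow0,\qquad \mathbb P\Big(\lim_{L\to\infty}\hat U_L=U(m^*)\Big)\longrightarrow1 .$$

*(b) If $K<K^*$, there is a minimum such that, starting at rest there,*
$$\sup_{k\ge k_0}\mathbb P(|\theta_k-m^*|\le r_0)\longrightarrow0.$$

Slow annealing thus converges to $m^*$, which need not minimize $U$. For Santa, neither $m^*$ nor $K^*$ depends on $\eta$, so a smaller fixed step size does not change the limit.

## 5 Illustrations

Take $d=1$, two minibatches, and $\lambda=0$. On a compact interval $I$, choose smooth functions $\sigma>0$ and $\psi=\Psi'$ with $\sigma|\psi|<1$. Let $\psi$ have simple zeros, and be negative at the left end and positive at the right end. Set
$$f_\pm=-\frac{\log(1\pm\sigma\psi)}{\psi}.\tag{6}$$
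Supplementary Section E extends $f_\pm$ to $\mathbb R$ and verifies the following facts. The critical points of $U$ are the zeros of $\psi$, and there $S=\sigma^2$ and $U''=\sigma^2\psi'/2$. The travel cost of SGD is the total rise of $\Psi$ along the way. The travel cost of the adaptive methods is $\sqrt y$ times that rise.

### 5.1 A global minimum that is rejected

In least squares, the gradient variance is roughly proportional to the loss, and SGD feels the logarithm of the loss (Mori et al., 2022). To model this, let $U_0>0$ be a nondegenerate double well with minima $m_1,m_2$, minimal values $\ell_1<\ell_2$, and barrier top $\ell$. Take $\sigma^2=U_0$ and $\Psi=2\mu\log U_0$ with $\mu$ small. Then $U=\mu U_0+O(\mu^3)$ on $I$, and the gradient variance is $U_0+O(\mu^2)$.

**Corollary 5.** *Suppose $\ell_2\le\ell/e^2$. For SGD, $m^*$ is the global minimum $m_1$. For Santa, and for RMSprop and Adam with any $\gamma>1$, $m^*$ is the non-global minimum $m_2$.*

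Leaving $m_j$ costs $2\mu\log(\ell/\ell_j)$ for SGD, and $2\mu\sqrt{\ell_j}\log(\ell/\ell_j)$ for the adaptive methods. A minimum that fits the data well has small gradients, which inflate the learning rate and make it easy to leave.

### 5.2 A saddle that decides the limit

Take five critical points $m_0<a<m_1<a'<m_2$, where $a$ and $a'$ are maxima. Let $\sigma=1$ at all of them except $a$, where $\sigma(a)=\sigma_a<1$. Write $\nu=-U''(a)$ and
$$
\begin{aligned}
E_0&=\Psi(a)-\Psi(m_0),& H&=\Psi(a')-\Psi(m_1),\\
E_1&=\Psi(a)-\Psi(m_1),& H'&=\Psi(a')-\Psi(m_2).
\end{aligned}
$$
These five positive numbers and $\sigma_a$ can be prescribed independently by taking $I$ long enough. Note that $a$ does not lie between $m_1$ and $m_2$.

**Corollary 6.** *In this landscape, $\Gamma(m_1,m_2)=\min\{H,\,E_1+D\}$, where*
$$D=\inf_{\sigma_a<z\le1}\Big\{zH+2\omega\nu\int_z^1\frac{dv}{v^2-\sigma_a^2}\Big\}.\tag{7}$$
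*If $E_0<E_1$ and $E_1+\sigma_aH<H'<H$, there is $c^*\in(0,\infty)$ such that $m^*=m_2$ when $\omega\nu<c^*$, and $m^*=m_1$ when $\omega\nu>c^*$.*

When $H\ge2\omega\nu>0$, the expression (7) tends to
$$2\sqrt{2\omega\nu H}-2\omega\nu\qquad\text{as }\sigma_a\to0 .$$
A detour to a nearly noiseless saddle thus replaces the linear dependence on the barrier by a square root.

Moreover, $\nu$ can be given any positive value by changing $\psi$ near $a$ by a uniformly small amount. An arbitrarily small $C^1$ perturbation of the minibatch losses can therefore switch the limit of annealed Santa, while the costs of SGD barely move. For Adam, changing $\beta_2$ alone switches the limit.

## 6 Conclusions

At low temperature and fixed step size, a stochastic gradient thermostat is an adaptive optimizer with critically long memory. We identified the exponents that govern its transitions, long-run distribution and cooling threshold, together with those of RMSprop and Adam with long memory. They come from an optimal schedule of traveling and waiting at critical points. Annealing does converge, but the minimum it selects depends on the gradient noise and on the curvature of saddles, and may not be global.

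## References

W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398, 2025.

P. Bras and G. Pagès. Convergence of Langevin-simulated annealing algorithms with multiplicative noise. arXiv:2109.11669, 2021.

O. Catoni. Simulated annealing algorithms and Markov chains with rare transitions. *Séminaire de Probabilités XXXIII*, 1999.

C. Chen, D. Carlson, Z. Gan, C. Li and L. Carin. Bridging the gap between stochastic gradient MCMC and stochastic optimization. *AISTATS*, 2016.

G. Di Gesù and M. Mariani. Full metastable asymptotic of the Fisher information. *SIAM J. Math. Anal.*, 2017.

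N. Ding, Y. Fang, R. Babbush, C. Chen, R. Skeel and H. Neven. Bayesian sampling using stochastic gradient thermostats. *NIPS*, 2014.

P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd edition. Springer, 2012.

B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.

A. Karoni, R. Rajpal, B. Leimkuhler and G. Stoltz. Adaptive momentum and nonlinear damping for neural network training. arXiv:2602.00334, 2026.

Y. Kifer. On the principal eigenvalue in a singular perturbation problem with hyperbolic limit points and circles. *J. Differential Equations*, 1980.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

B. Leimkuhler, M. Sachs and G. Stoltz. Hypocoercivity properties of adaptive Langevin dynamics. *SIAM J. Appl. Math.*, 2020.

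X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. arXiv:2511.02773, 2025.

S. Malladi, K. Lyu, A. Panigrahi and S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*, 2022.

T. Mori, L. Ziyin, K. Liu and M. Ueda. Power-law escape rate of SGD. *ICML*, 2022.

*Residence and Escape in Stochastic AdamW*. arXiv:2612.09576, 2026.

I. Sekkat and G. Stoltz. Quantifying the mini-batching error in Bayesian inference for adaptive Langevin dynamics. arXiv:2105.10347, 2021.

X. Shang, Z. Zhu, B. Leimkuhler and A. Storkey. Covariance-controlled adaptive Langevin thermostat for large-scale Bayesian sampling. *NIPS*, 2015.

T. Tieleman and G. Hinton. Lecture 6.5: RMSprop. *Coursera: Neural Networks for Machine Learning*, 2012.

Z. Xie, X. Wang, H. Zhang, I. Sato and M. Sugiyama. Adaptive inertia: Disentangling the effects of adaptive learning rate and momentum. *ICML*, 2022.

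P. Zhou, J. Feng, C. Ma, C. Xiong, S. Hoi and W. E. Towards theoretically understanding why SGD generalizes better than Adam in deep learning. *NeurIPS*, 2020.

---

# Supplementary Material

## A Proof of Lemma 1

For Santa, put $x_k=\theta_k+u_k/2$, so that $x_{k+1}-x_k=u_{k+1}$. Since $e^{-\alpha_k/2}=\varepsilon/(\eta\sqrt{y_k})$,
$$u_{k+1}=-\varepsilon A(y_k)f_{i_k}(\theta_k)+\frac{\varepsilon^2}{\eta^2}A(y_k)^2u_k+\frac{\sqrt2\,\varepsilon^2}{\eta}A(y_k)\zeta_k .$$
Hence $|u_{k+1}|\le C\varepsilon+CC_0\varepsilon^3$ with $C$ independent of $C_0$, and the momentum bound persists. The same formula gives the first line of (3). The second line follows by expanding
$$y_{k+1}=y_k\odot\exp(u_{k+1}\odot u_{k+1}-\varepsilon^2)$$
and using $y_k\odot u_{k+1}\odot u_{k+1}=\varepsilon^2[f_{i_k}(x_k)\odot f_{i_k}(x_k)+O(b_k)]$.

For Adam, $u_{k+1}$ is a convex combination of vectors of norm at most $C_0$. Put
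$$x_k=\theta_k-\varepsilon\tfrac{\beta_1}{1-\beta_1}A(y_k)u_k.$$
Since $A(y_{k+1})=A(y_k)+O(\kappa)$,
$$x_{k+1}-x_k=-\varepsilon A(y_k)\frac{u_{k+1}-\beta_1u_k}{1-\beta_1}+O(\varepsilon\kappa)=-\varepsilon A(y_k)f_{i_k}(\theta_k)+O(\varepsilon^2).$$
Replacing $\theta_k$ by $x_k$ here and in the update of $y$ gives (3). ∎

Under the annealing schedule, $\varepsilon_k$ changes by less than any power of $\varepsilon_k$ during $2N$ steps. This change fits into the error terms. So Lemma 1, and Theorem 2, whose proof uses only Lemma 1, apply to every such window.

## B Pathwise Estimates

### B.1 Two facts about critical points

Near $a\in\mathcal C$, and for small $v$, the weights
$$q(i)=\tfrac1n\big[1+(f_i-\nabla U)^{\top}\Sigma^{-1}(v-\nabla U)\big]$$
form a probability vector with $\sum_iq(i)f_i=v$. So (4) can follow any segment near $a$ at a fixed speed. Since $h\le\log n$,
$$V_y(a,x)+V_y(x,a)\le C|x-a|\quad\text{for }x\text{ near }a.\tag{8}$$

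The second fact is the classical minimum-energy stabilization of a linear system.

**Lemma 7.** *Let $a\in\mathcal C$, $B=-A(y)\nabla^2U(a)$ and $D=A(y)\Sigma(a)A(y)$. There is a symmetric matrix $P=P_a(y)$, smooth in $y$, such that*
$$PB+B^\top P=PDP,\qquad \operatorname{tr}(PD)=2\Lambda_a(y),$$
*and all eigenvalues of $B-DP$ have negative real part. At a minimum, $P=0$.*

*Proof.* $B$ is similar to an invertible symmetric matrix. Let $\Pi$ be its spectral projector onto the unstable subspace $E$, and put
$$G=\int_0^\infty e^{-tB}\Pi D\Pi^\top e^{-tB^\top}dt,\qquad P=\Pi^\top G^+\Pi,$$
where $G^+$ is the pseudo-inverse. Then $G$ has range $E$ and $BG+GB^\top=\Pi D\Pi^\top$. The rank of $G$ does not depend on $y$, so $P$ is smooth.

Using $GG^+\Pi=\Pi$ and $B\Pi=\Pi B$,
$$PDP=\Pi^\top G^+(BG+GB^\top)G^+\Pi=PB+B^\top P,$$
and $\operatorname{tr}(PD)=2\operatorname{tr}(BGG^+)=2\Lambda_a(y)$.

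On $\ker\Pi$, the matrix $B-DP$ acts as $B$, which is stable there. Moreover $\Pi(B-DP)=-GB^\top G^+\Pi$. So the remaining eigenvalues are the negatives of those of $B$ on $E$. ∎

### B.2 Typical paths

Below, unlabeled sums run over $k\le j<l$, where $0\le k<l\le2N$.

We have $\mathbb Ee^{|\zeta|^2/4}\le e^{d/2}$. Hence $\sum|\zeta_j|^2\le2d(l-k)+\varepsilon^{-2}$ for all $k<l$, outside an event of probability at most $4N^2e^{-1/(4\varepsilon^2)}$. This probability is negligible against every $e^{-M/\varepsilon}$. We condition on a sequence $\zeta$ outside that event; all estimates will be uniform in it. Then $|\zeta_j|\le2/\varepsilon$, $b_j\le C$, and
$$\sum b_j^2\le C\big(1+\varepsilon^2(l-k)\big),\qquad\sum b_j\le C\big(\sqrt{l-k}+\varepsilon(l-k)\big).\tag{9}$$

Let $\mathbb Q$ be any law for the indices, and let $q_j$ be the conditional law of $i_j$ given the past. Put
$$J_{k,l}=\varepsilon\sum h(q_j),\qquad J=J_{0,2N},\qquad \bar f_j=\sum_iq_j(i)f_i(x_j).$$
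By the chain rule, $\mathbb E_{\mathbb Q}J=\varepsilon\,\mathrm{KL}(\mathbb Q\,|\,\mathbb P)$. By Pinsker's inequality, the $q_j$-mean of a bounded function of $i$ differs from its uniform mean by $O(\sqrt{h(q_j)})$.

Let $g_j(i)$ be predictable, and put $\Delta_j=g_j(i_j)-\sum_iq_j(i)g_j(i)$. By Hoeffding's lemma,
$$\exp\Big(\pm\sqrt\varepsilon\sum\Delta_j-\frac\varepsilon2\sum\|g_j\|_\infty^2\Big)$$
has $\mathbb Q$-mean at most one. So with $\mathbb Q$-probability at least $1-8N^2e^{-\varepsilon^{-1/4}}$,
$$\varepsilon\Big|\sum\Delta_j\Big|\le\varepsilon^{1/4}\Big(1+\varepsilon\sum\|g_j\|_\infty^2\Big)\quad\text{for all }k<l.\tag{10}$$

For $a\in\mathcal C$, define
$$e_j=x_j-a,\qquad \xi_j=A(y_j)P_a(y_j)e_j,\qquad q^*_j(i)\propto e^{\xi_j\cdot f_i(x_j)}.$$
Call a path *typical* if (10) holds when $g_j(i)$ is any component of
$$f_i\odot f_i,\qquad Af_i,\qquad\nabla U\cdot Af_i,\qquad\xi_j\cdot f_i,\qquad f_i\cdot AP_aAf_i\qquad(a\in\mathcal C).$$
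These are evaluated at $(x_j,y_j)$, and set to zero once the path has left $\mathcal Q\times Y'$. Typical paths have $\mathbb Q$-probability $1-o(1)$, uniformly in $\mathbb Q$.

Taking $\mathbb Q=\mathbb P(\cdot\,|\,\mathcal E)$ and applying Markov's inequality to $J$ gives the following principle.

**(P)** *If $\mathbb P(\mathcal E)\ge e^{-M/\varepsilon}$ and $\delta'>0$, then for small $\varepsilon$ the event $\mathcal E$ contains a path that, for some $\mathbb Q$, is typical and has $J\le M+\delta'$.*

### B.3 Paths of bounded cost

We take $r_0$ small enough that the balls $B(a,2r_0)$ are disjoint and $|\nabla U(x)|\ge c|x-a|$ on them. We also require that, for $m\in\mathcal M$ and $y\in Y'$, the flow $\dot x=-A(y)\nabla U(x)$ carries $B(m,2r_0)$ to $m$.

**Lemma 8.** *Fix $M$. For small $\varepsilon$, a typical path with $J\le M$ stays within $o(1)$ of $[-R,R]^d\times Y$, and satisfies:*

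*(a) $U(x_l)-U(x_k)+c\,\varepsilon\sum|\nabla U(x_j)|^2\le CJ_{k,l}+C\varepsilon^2(l-k)+o(1)$.*

*(b) If $\varepsilon(l-k)$ is bounded, then $y_l=y_k+o(1)$ and $x_l=x_k-\varepsilon\sum A(y_k)\bar f_j+o(1)$.*

*If moreover $x_k,\dots,x_l\in B(a,r)$ with $a\in\mathcal C$ and $r\le r_0$, then:*

*(c) $y_l=\phi_a^{\kappa(l-k)}(y_k)+o(1)$.*

*(d) With $Z=J_{k,l}+\varepsilon^2(l-k)$,*
$$\Big|J_{k,l}-\varepsilon\sum\mathrm{KL}(q_j|q_j^*)-\varepsilon^2\sum\Lambda_a(y_j)\Big|\le C\big(|e_k|^2+|e_l|^2\big)+\big(Cr+o(1)\big)Z+o(1).$$

*The terms $o(1)$ are uniform in the path and in $k,l$. The constants $c,C$ do not depend on $M$ or $r$.*

*Proof.* We work up to the first exit from $\mathcal Q\times Y'$, and first show that no exit occurs.

*Confinement of $x$.* Suppose a coordinate of $x$ has modulus at least $R$ for $t$ consecutive steps. By Assumption 1 and (9), its modulus changes by at most $-c\varepsilon t+C\varepsilon(\sqrt t+\varepsilon t)\le C\varepsilon$. So $x$ stays within $O(\varepsilon)$ of $[-R,R]^d$.

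*Confinement of $y$.* Write $y_{j+1}=y_j+\kappa(S(x_j)-y_j+\chi_j)$. If $l-k\le1/\kappa$, then (10), Pinsker's inequality and (9) give
$$\kappa\Big|\sum\chi_j\Big|\le C\varepsilon^{1/4}+C\sqrt{M\kappa/\varepsilon}+C(\sqrt\kappa+\varepsilon)=o(1).$$
Split a general interval into blocks of $\lfloor1/\kappa\rfloor$ steps, and sum by parts in each block. The weights $(1-\kappa)^{l-1-j}$ are monotone and decay geometrically from block to block, so
$$y_l=(1-\kappa)^{l-k}y_k+\sum\kappa(1-\kappa)^{l-1-j}S(x_j)+o(1).\tag{11}$$
With $k=0$, the main term lies in the convex set $Y$. Hence no exit occurs.

*(a)* Taylor's formula gives
$$U(x_{j+1})-U(x_j)\le-\varepsilon\nabla U\cdot Af_{i_j}+C\varepsilon b_j|\nabla U|+C\varepsilon^2 .$$
Pinsker's and Young's inequalities give $\nabla U\cdot A\bar f_j\ge3c|\nabla U|^2-Ch(q_j)$ and $Cb_j|\nabla U|\le c|\nabla U|^2+Cb_j^2$. By (10), the martingale part is at most $\varepsilon^{1/4}(1+C\varepsilon\sum|\nabla U|^2)$. Summing and using (9) proves (a).

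*(b)* The memory moves by $O(\kappa/\varepsilon)=o(1)$. The statement for $x$ follows from (3), (9) and (10).

*(c)* By (a),
$$\varepsilon\sum|e_j|^2\le C\big(|e_k|^2+|e_l|^2+Z\big)+o(1).\tag{12}$$
On a block of at most $1/\kappa$ steps this gives
$$\Big(\kappa\sum|e_j|\Big)^2\le\kappa\sum|e_j|^2\le C(1+M)\frac\kappa\varepsilon+C\varepsilon=o(1).$$
So $S(x_j)$ may be replaced by $S(a)$ in (11).

*(d)* Let $\Phi_j=\frac12e_j\cdot P_a(y_j)e_j$. By (3),
$$\Phi_{j+1}-\Phi_j=-\varepsilon\,\xi_j\cdot f_{i_j}+\frac{\varepsilon^2}2f_{i_j}\cdot AP_aAf_{i_j}+O\big(\varepsilon b_j|e_j|+\varepsilon^2b_j+\kappa|e_j|^2\big).\tag{13}$$
By the trace identity of Lemma 7, the $q_j$-mean of the second term is
$$\varepsilon^2\Big[\Lambda_a(y_j)+O\big(|e_j|+\sqrt{h(q_j)}\big)\Big].$$
For the first term, use the exact identity
$$\xi_j\cdot\bar f_j=h(q_j)-\mathrm{KL}(q_j|q^*_j)+\log\frac1n\sum_ie^{\xi_j\cdot f_i(x_j)} .$$
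The logarithm equals $-e_j\cdot PBe_j+\frac12e_j\cdot PDPe_j+O(|e_j|^3)$. By the Riccati equation, this is $O(|e_j|^3)$.

Now sum (13). By (12), the errors $\varepsilon\sum|e_j|^3$ and $\varepsilon^2\sum|e_j|$ are at most $Cr(|e_k|^2+|e_l|^2+Z)+o(1)$. All remaining errors are $o(1)(1+Z)$. For the two martingales this follows from (10) and (12). For the others it follows from (9), (12), $\kappa=o(\varepsilon)$, and
$$\varepsilon b_j|e_j|\le\varepsilon^{3/2}|e_j|^2+\varepsilon^{1/2}b_j^2,\qquad \varepsilon^2\sqrt{h}\le\varepsilon^{1/2}(\varepsilon^2+\varepsilon h).$$
Finally, $|\Phi_k|+|\Phi_l|\le C(|e_k|^2+|e_l|^2)$. ∎

At a saddle, $\Lambda_a\ge c$ on $Y'$. Decrease $r_0$ if necessary. For fixed $r\le r_0$, parts (c) and (d) then show that a stay in $B(a,r)$ lasts $O(\varepsilon^{-2})$ steps, and that
$$J_{k,l}\ge(1-Cr)\frac{\varepsilon^2}{\kappa}\int_0^{\kappa(l-k)}\Lambda_a\big(\phi_a^w(y_k)\big)\,dw-C\big(|e_k|^2+|e_l|^2\big)-o(1).\tag{14}$$
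At a minimum, (14) is trivial.

**Lemma 9.** *Fix $M$ and $r\le r_0$. On a typical path with $J\le M$, the times at which $\operatorname{dist}(x_j,\mathcal C)>r$ are covered by $O(1)$ intervals of total length $O(1/\varepsilon)$.*

*Proof.* Choose $r'$ with $r'^2\ll r^3$. An *excursion* is a maximal time interval $[k,l]$ on which the distance to $\mathcal C$ exceeds $r'$, and in which it exceeds $r$ at least once. Steps have length $O(\varepsilon)$, so an excursion spends at least $cr/\varepsilon$ steps at distance above $r/2$. Therefore
$$\varepsilon\sum|\nabla U(x_j)|^2\ge c\big(r^3+r'^2\varepsilon(l-k)\big).$$
Between consecutive excursions, the path stays in a single ball $B(a,r)$, and it starts and ends within $r'+O(\varepsilon)$ of $a$. So $U$ changes there by at most $Cr'^2$.

Sum Lemma 8(a) over the excursions. The terms $Cr'^2$, $o(1)$ and $C\varepsilon^2(l-k)$ are absorbed, and the values of $U$ telescope. This leaves
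$$\sum_{\text{excursions}}\big(r^3+r'^2\varepsilon(l-k)\big)\le C(1+M).\qquad∎$$

## C Proof of Theorem 2

**Proof of (b).** Take a typical path of bounded cost on which $\theta$ leaves $B(m,r)$. Let $l$ be the first time with $|x_l-m|>r/2$, and $k$ the last earlier time with $|x_k-m|\le2\rho$. In between, $|\nabla U|\ge c\rho$, so the gradient term in Lemma 8(a) absorbs $C\varepsilon^2(l-k)$. Hence $CJ\ge cr^2-C\rho^2-o(1)$. For $\rho\ll r$, principle (P) gives (b).

**Proof of (c).** Take any typical path of bounded cost. By Lemma 8, $\theta$ stays in $\mathcal Q$ and the momentum bound persists. Apply Lemma 9 with radius $\rho/2$. Stays near saddles last $O(\varepsilon^{-2})=o(N)$ steps. So $[N,2N]$ contains an interval of length $cN$ spent in $B(m,\rho/2)$ for some minimum $m$. Since $\kappa N\to\infty$, Lemma 8(c) puts the state in $\mathcal B_m(\rho)$ at the end of that interval. Principle (P) gives (c).

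**Upper bound in (a).** Suppose it fails for arbitrarily small $\rho$. By (P), there is a sequence $\varepsilon\to0$ of typical paths with
$$(x_0,y_0)\to(m,S(m)),\qquad J\le\Gamma(m,m')-\delta/2,\qquad\theta_{k_*}\in B(m',r_0)$$
for some $k_*\le2N$. Fix a small $r>0$. We will show that $\liminf J\ge(1-Cr)\Gamma(m,m')$ along a subsequence, which is a contradiction.

*The legs.* By Lemma 9, along a subsequence there are times $0=k_0<k_1<\dots<k_p\le k_*$, with $p$ fixed, such that:

- $\varepsilon(k_j-k_{j-1})\to\infty$;
- $k_*$, and every earlier time at which $x$ is farther than $r$ from $\mathcal C$, lie within $O(1/\varepsilon)$ of some $k_j$.

Pass to a further subsequence along which $y_{k_j}\to y^j$, $\kappa(k_j-k_{j-1})\to w_j\in[0,\infty]$, and $\varepsilon(k_*-k_p)\to t_*$. We may also assume that the paths $t\mapsto x_{k_j+\lfloor t/\varepsilon\rfloor}$ converge locally uniformly to curves $z_j$, and that the controls converge weakly to $q^j$. By Lemma 8(b), the pair $(z_j,q^j)$ solves (4) with memory $y^j$.

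Extend $z_0$ to negative times by the constant $m$. Extend $z_p$ beyond $t_*$ with the uniform control, which carries it to $m'$. Both extensions cost nothing.

Since $h$ is convex, the cost is weakly lower semicontinuous, so each $z_j$ has finite cost. Along (4),
$$\tfrac{d}{dt}U\le-c|\nabla U|^2+Ch(q_t).\tag{15}$$
Hence $\int|\nabla U(z_j)|^2dt<\infty$. As $z_j$ is Lipschitz, it converges to critical points at $\pm\infty$. Between two legs, the discrete path stays in a single ball $B(a,r)$. Therefore
$$z_{j-1}(+\infty)=z_j(-\infty)=:a_j,$$
with $a_0=m$ and $a_{p+1}=m'$. By (8), $\int_{\mathbb R}h(q^j_t)\,dt\ge V_{y^j}(a_j,a_{j+1})$.

*The waits.* For large fixed $\tau$, the path lies in $B(a_j,r)$ between times $k_{j-1}+\tau/\varepsilon$ and $k_j-\tau/\varepsilon$. Lemma 8(b,c) gives $y^j=\phi_{a_j}^{w_j}(y^{j-1})$, and $y^0=S(m)$. So we have obtained an itinerary. By (14) and Fatou's lemma, the lower limit of the cost of the $j$-th wait is at least
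$$(1-Cr)\,\omega\int_0^{w_j}\Lambda_{a_j}\big(\phi^w_{a_j}(y^{j-1})\big)dw-C\big(|z_{j-1}(\tau)-a_j|^2+|z_j(-\tau)-a_j|^2\big).$$

The waits and the windows of radius $\tau/\varepsilon$ around the $k_j$ are disjoint. Add their costs and let $\tau\to\infty$. This gives $\liminf J\ge(1-Cr)\Gamma(m,m')$, as required.

**Lower bound in (a).** Choose an itinerary, and controls of finite duration for its legs, with total cost below $\Gamma(m,m')+\delta/2$. Constants may now depend on this choice. Replace each infinite wait by a value $w(\varepsilon)\to\infty$ with $w(\varepsilon)\le\log(1/\varepsilon)$. If $\omega=0$, also require $w(\varepsilon)\varepsilon^2/\kappa\to0$.

Define $\mathbb Q$ by the following rules.

- On each leg, use its control, averaged over time intervals of length $\varepsilon$. By convexity, averaging does not increase the cost.
- At $a_j$, use the feedback $q^*$ for $\lfloor w_j/\kappa\rfloor$ steps. At a minimum, this is the uniform law.
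- After the last leg, use the uniform law.
- If the accumulated cost exceeds $\Gamma(m,m')+\delta$, or the path leaves $\mathcal Q\times Y'$, switch permanently to the uniform law.

The last rule keeps $J$ bounded, so Lemma 8 applies to every typical path. We follow such a path until that rule is first invoked, and show that it never is.

On a leg, Lemma 8(b) and Gronwall's inequality show that an initial error $O(\rho)+o(1)$ in $(x,y)$ leads to a final error of the same form.

During a wait at $a$, equation (4) with feedback $q^*$ reads $\dot e=(B-DP)e+O(|e|^2)$. By Lemma 7 and compactness of $Y'$, there is $\tau$ with the following property for all $y$: small solutions stay below $C|e(0)|$ on $[0,\tau]$, and $|e(\tau)|\le|e(0)|/2$. By Lemma 8(b) and Gronwall's inequality, each block of $\tau/\varepsilon$ steps therefore maps $|e|$ to at most $|e|/2+o(1)$. So $|e_j|=O(\rho)+o(1)$ throughout the wait.

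By Lemma 8(c), the memory follows the itinerary up to $O(\rho)+o(1)$. A wait at a minimum costs nothing. At a saddle, the relative entropy term in Lemma 8(d) vanishes, so the wait costs its term in (5), up to $O(\rho)+o(1)$.

By induction over the legs and waits, the accumulated cost is at most $\Gamma(m,m')+\delta/2+O(\rho)+o(1)$. For small $\rho$, the last rule is thus never invoked. The itinerary takes $o(N)$ steps. During the remaining steps, the same contraction and Lemma 8(c) bring $(x_N,y_N)$ within $o(1)$ of $(m',S(m'))$.

Let $\mathcal E$ be the event that the state at time $N$ lies in $\mathcal B_{m'}(\rho)$. For small $\rho$ and $\varepsilon$, we have shown that $\mathbb Q(\mathcal E)=1-o(1)$ and $\varepsilon\,\mathrm{KL}(\mathbb Q|\mathbb P)\le\Gamma(m,m')+3\delta/4$. The inequality
$$\mathrm{KL}(\mathbb Q|\mathbb P)\ge\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2$$
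completes the proof. ∎

## D Proofs of Theorems 3 and 4

### D.1 The process of visited minima

By (15), $\Gamma(m,m')>0$ for $m\ne m'$. Fix $r$, a small $\delta$ and a large $M$, and take $\rho$ from Theorem 2. Constants in $O(\delta)$ depend only on $|\mathcal M|$.

Let $T_0$ be the initial time. Let $T_{j+1}$ be the first time at or after $T_j+N$ at which the state lies in some $\mathcal B_m(\rho)$, and let $X_{j+1}$ be that $m$. If the initial state lies in $\mathcal B_m(\rho)$, put $X_0=m$.

A step *fails* if the event in Theorem 2(c) does not occur. At the first failure, keep the current label, or choose any label if there is none. From then on, let $T_j$ increase by $N$, and continue $X$ artificially with jump probabilities $e^{-\Gamma/\varepsilon}$. Thus $N\le T_{j+1}-T_j\le2N$ always. A failure occurs before time $L$ with probability at most $Le^{-M/\varepsilon}$.

Let $\mathcal P$ be the compact set of stochastic matrices $\mathsf P$ on $\mathcal M$ with
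$$|\varepsilon\log \mathsf P(m,m')+\Gamma(m,m')|\le3\delta\qquad(m\ne m').$$
The process $X$ need not be Markov. By Theorem 2, however, its next step given the past is distributed as row $X_j$ of some matrix in $\mathcal P$.

*Comparison with Markov chains.* Fix a nonempty $\mathcal R\subset\mathcal M$, a reward $g$ per step before $\mathcal R$ is hit, and a terminal reward on $\mathcal R$. Let $v_{\mathsf P}$ be the expected total reward of the chain with matrix $\mathsf P$, and choose $\mathsf P\in\mathcal P$ maximizing $\sum_mv_{\mathsf P}(m)$. Then
$$g+\mathsf P'v_{\mathsf P}\le v_{\mathsf P}\quad\text{outside }\mathcal R,\text{ for all }\mathsf P'\in\mathcal P.$$
Otherwise, exchanging one row would increase $v_{\mathsf P}$ somewhere without decreasing it anywhere. By optional stopping, the expected reward of $X$ is at most $v_{\mathsf P}$. The same argument gives a lower bound by a minimizing matrix. For excursions that start in $\mathcal R$, condition on the first step, whose row can be chosen separately.

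*Forest formulas.* For an irreducible chain, let $\mathsf w(\mathcal R)$ be the sum, over forests rooted in $\mathcal R$, of the product of the transition probabilities along the arrows. We use three classical identities (Freidlin and Wentzell, 2012, Chapter 6, §3; Catoni, 1999). For $m\ne m^*$:

- The mean number of visits to $m$ between successive visits to $m^*$ is $\mathsf w(\{m\})/\mathsf w(\{m^*\})$.
- Starting from $m$, the mean number of visits to $m$ before hitting $m^*$ is $\mathsf w(\{m,m^*\})/\mathsf w(\{m^*\})$. Its reciprocal is the probability of hitting $m^*$ before returning to $m$.
- Starting from $m'$, the probability of hitting $m^*$ before $m$ is the fraction of $\mathsf w(\{m,m^*\})$ contributed by forests in which $m'$ leads to $m^*$.

With the comparison, they give three estimates for $X$, valid conditionally on any past.

**(D1)** The mean number of steps to reach $m^*$ is at most $e^{(K^*+O(\delta))/\varepsilon}$.

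**(D2)** The mean number of visits to $m\neq m^*$ in an excursion from $m^*$ is $e^{-(W(m)+O(\delta))/\varepsilon}$.

**(D3)** There is a nonempty set $\mathcal Z\subset\mathcal M\setminus\{m^*\}$ such that, starting in $\mathcal Z$, the probability of leaving it within $L$ steps is at most $e^{-c/\varepsilon}+Le^{-(K^*-O(\delta))/\varepsilon}$.

The first two are immediate. For (D3), let $m$ attain $K^*$. For $m'\ne m$ and $\mathsf P\in\mathcal P$, the probability from $m'$ of hitting $m^*$ before $m$ is $e^{-(\chi(m')+O(\delta))/\varepsilon}$, where $\chi(m')\ge0$ depends only on $\Gamma$. Put $\mathcal Z=\{m\}\cup\{\chi>0\}$.

From outside $\mathcal Z$, the chain hits $m^*$ before $m$ with probability at least $e^{-O(\delta)/\varepsilon}$. Hence, from $\mathcal Z\setminus\{m\}$, it leaves $\mathcal Z$ before hitting $m$ with probability at most $e^{-c/\varepsilon}$. From $m$, it leaves $\mathcal Z$ before returning with probability at most $e^{-(K^*-O(\delta))/\varepsilon}$. Both bounds transfer to $X$, and a union bound over visits to $m$ gives (D3).

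### D.2 Proof of Theorem 3

Take $M>K+\max W+1$, so that failures are negligible. Factors of $N$ and $\log L$ are polynomial in $1/\varepsilon$ and do not affect exponents.

*(a)* By (D1) and Markov's inequality, $X$ visits $m^*$ by time $L$ except with probability $e^{-c/\varepsilon}$. Let $k=T_j\le L$ be the last such visit, and suppose $|\theta_L-m^*|>r$. We bound the conditional probability of this outcome for each possible $k$.

If $L-k\le2N$, it is at most $e^{-c/\varepsilon}$ by Theorem 2(b). If $L-k>2N$, the excursion from $m^*$ contains at least $(L-k)/(4N)$ visits to other minima. By (D2), this has probability at most $4Ne^{-c/\varepsilon}/(L-k)$. Summing over $k$ gives $CN(\log L)e^{-c/\varepsilon}$.

*(b)* Let $m\ne m^*$, and let $\mathsf V_m(s)$ be the mean number of visits of $X$ to $m$ in $s$ steps. By (D1) and (D2),
$$\mathsf V_m(s)\le e^{O(\delta)/\varepsilon}\big(e^{K^*/\varepsilon}+se^{-W(m)/\varepsilon}\big).\tag{16}$$
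By Theorem 2(a), a step from another minimum enters $B(m,r)$ with probability at most $e^{O(\delta)/\varepsilon}$ times the probability that it ends at $m$. So the mean number of iterates in $B(m,r)$ is at most $2Ne^{O(\delta)/\varepsilon}(1+\mathsf V_m(L))$. This gives the upper bound.

For the lower bound, take $s=\lfloor L/(2N)\rfloor$, so that $T_s\le L$. By (16), on average at least $s/2$ of these steps are at $m^*$. This settles the case $m=m^*$.

For $m\ne m^*$, count the visits to $m$ in the excursions that begin at those steps. By (D1), the part of the last excursion beyond step $s$ contributes at most $e^{(K^*+O(\delta))/\varepsilon}$ on average. Hence
$$\mathsf V_m(s)\ge\tfrac s2e^{-(W(m)+O(\delta))/\varepsilon}-e^{(K^*+O(\delta))/\varepsilon}.$$
The first term dominates because $K>K^*+W(m)$. Each visit gives an iterate in $B(m,r)$. Now let $\delta\to0$.

*(c)* Start at rest at a minimum in $\mathcal Z$. By (D3), $X$ stays in $\mathcal Z$ up to time $L$ except with probability $e^{-c/\varepsilon}$. If it does, $\theta_L\in B(m^*,r_0)$ requires a step that starts in $\mathcal Z$ at one of the last $2N+1$ times and enters this ball. By Theorem 2(a), this has probability at most $(2N+1)e^{-c/\varepsilon}$. ∎

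### D.3 Proof of Theorem 4

Construct $X$ as before, computing $N$ from the current $\varepsilon_k$. Take $M=2K$, and let $\Omega$ be the event that no step ever fails. Then $\mathbb P(\Omega^c)\le\sum_{k\ge k_0}k^{-2}\to0$.

On an interval $[k/2,2k]$, the quantity $1/\varepsilon$ varies by $O(1)$. So the steps that start in this interval have rows in the set $\mathcal P$ for the single value $\varepsilon=\varepsilon_k$. Continuing $X$ artificially after the interval, we may apply (D1)–(D3) to it. Note that $k=e^{K/\varepsilon_k}$.

*(a)* The proof of Theorem 3(a), applied on $[k/2,k]$, gives
$$\mathbb P\big(\{|\theta_k-m^*|>r\}\cap\Omega\big)\le k^{-c}$$
for large $k$. This proves the first claim.

It also shows that $\sum_kk^{-1}\mathbf 1\{|\theta_k-m^*|>r\}$ is finite almost surely on $\Omega$. By Kronecker's lemma, the fraction of iterates outside $B(m^*,r)$ then tends to zero. For a smaller radius, restart the construction at a late time $T_j$, where the state is admissible on $\Omega$. Its failure probability tends to zero as $j\to\infty$. So the conclusion holds for every radius, almost surely on $\Omega$. On $\Omega$ the iterates stay in $\mathcal Q$, and hence $\hat U_L\to U(m^*)$.

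*(b)* Start at rest at a minimum in $\mathcal Z$. By (D3), the probability of first leaving $\mathcal Z$ during $[k,2k]$ is at most $k^{-c}+k^{1-(K^*-O(\delta))/K}$. For small $\delta$, both exponents are negative. The sum over $k=2^jk_0$ therefore tends to zero as $k_0\to\infty$. The last step of the proof of Theorem 3(c) finishes the argument. ∎

## E Proofs for Section 5

**The construction.** The functions (6) are smooth, equal $\mp\sigma$ at the zeros of $\psi$, and satisfy
$$U'=-\frac{\log(1-\sigma^2\psi^2)}{2\psi},\qquad \tfrac12\big(e^{-\psi f_+}+e^{-\psi f_-}\big)=1.$$
So $U'$ has the sign of $\psi$, and at its zeros $U''=\sigma^2\psi'/2$ and $\Sigma=S=\sigma^2$. Extend $f_\pm$ smoothly outside $I$ so that their mean keeps its sign, and both have the sign of $x$ for large $|x|$. Then Assumption 1 holds.

On $I$, the second identity and the variational formula for entropy give, along (4),
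$$h(q)\ge-\psi\sum_iq(i)f_i=\sqrt y\,\psi\,\dot x .$$
Also $h\ge0$. So the travel cost between critical points is at least $\sqrt y$ times the total rise of $\Psi$.

Equality holds for $q(\pm)=(1\pm\sigma\psi)/2$, which moves uphill. The uniform control moves downhill for free, and by (8), passing a critical point costs arbitrarily little. This proves the formula for $V_y$. For SGD, the factor $\sqrt y$ is absent.

**Proof of Corollary 5.** In an itinerary from $m_j$, the memory equals $S(m_j)=\ell_j$ up to and including the first leg that ends elsewhere. That leg climbs the barrier. So the cost of reaching the other minimum is at least $2\mu\sqrt{\ell_j}\log(\ell/\ell_j)$, and the direct leg attains it. For SGD, the cost is $2\mu\log(\ell/\ell_j)$.

With two minima, $m^*$ is the one that is more expensive to leave. On $(0,\ell/e^2]$, the function $\log(\ell/x)$ is strictly decreasing and $\sqrt x\log(\ell/x)$ is strictly increasing. Finally, $U=\mu U_0+O(\mu^3)$ makes $m_1$ the global minimum for small $\mu$. ∎

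**Proof of Corollary 6.** The memory starts at $1$, never exceeds $1$, and decreases only during waits at $a$. There $\Lambda_a(y)=\nu/\sqrt y$ and $dy/dw=-(y-\sigma_a^2)$. Lowering the memory from $1$ to $z^2$ therefore costs at least
$$\omega\int_{z^2}^1\frac{\nu\,dy}{\sqrt y\,(y-\sigma_a^2)}=2\omega\nu\int_z^1\frac{dv}{v^2-\sigma_a^2},$$
with equality for a single wait.

In an itinerary from $m_1$ to $m_2$, let $z^2$ be the memory on the first leg that ends at $a'$ or $m_2$. This leg costs at least $zH$. If $z<1$, the itinerary has already paid $E_1$ to reach $a$, as well as the waiting cost above. So $\Gamma(m_1,m_2)\ge\min\{H,E_1+D\}$. The direct leg and the itineraries $m_1\to a\to m_2$ give the reverse inequality. The same argument gives $\Gamma(m_0,m_2)\ge E_0+D$.

Now assume the stated inequalities. Any arrow out of $m_0$, $m_1$ or $m_2$ costs at least $E_0$, $E_1$ or $H'$ respectively. Moreover, $\Gamma(m_0,m_1)=E_0$ and $\Gamma(m_2,m_1)=H'$. Checking the three trees for each root gives
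$$F(\{m_1\})=E_0+H',\qquad F(\{m_0\})\ge E_1+H',\qquad F(\{m_2\})=E_0+\Gamma(m_1,m_2).$$
Hence $m^*=m_2$ if $E_1+D<H'$, and $m^*=m_1$ if $E_1+D>H'$.

As a function of $\omega\nu$, $D$ is continuous, concave and nondecreasing. It equals $\sigma_aH$ at zero and $H$ for large values, so it is strictly increasing until it reaches $H$. It therefore crosses $H'-E_1$ at exactly one point $c^*$. ∎
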